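# Removing systematic errors with many half-siblings: worst-case limits of low-order regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half-sibling regression removes a latent confounder from a measurement by regressing on $d$ other noisy measurements. We determine how much is gained by making this regression nonlinear. Suppose the confounder is $k$-dimensional, the responses to it are i.i.d. $s$-Hölder functions, and training data are unlimited. The worst-case mean squared error with interactions of order $m$ is then $d^{-1}(1+d/m^2)^{k/(2s+k)}$, up to logarithmic factors. No fixed order improves on the worst-case rate of linear regression, and approaching the rate $1/d$ takes order about $\sqrt d$. A polynomial gap persists in a single model with strictly increasing responses.

## 1 Introduction

This paper studies how well systematic errors can be removed by a regression of limited complexity. Schölkopf et al. (2015) consider observations

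$$Y=Q+f(N),\qquad X_i=g_i(N)+R_i,\quad i=1,\dots,d, \tag{1}$$

where $Q$ is the signal of interest and $N$ is the unobserved state of an instrument. They estimate $Q$ by $Y-E[Y|X]$. Their Proposition 5 proves consistency up to an offset as $d\to\infty$, under conditions that include invertibility of the average response. It gives no rate.

That proposition concerns the conditional expectation. Their Kepler application uses linear regression, and they report that kernel regression brought no improvement. Two questions arise: how much does linear regression lose when the responses are nonlinear, and how nonlinear must a method be to recover the loss? We answer both with bounds that match up to logarithms for every interaction order.

The closest rates we know concern linear methods. Xu (2018) obtains the exponent $2s/(2s+k)$ for spectral estimation of smooth latent variable matrices. Agarwal et al. (2019) use related approximations to construct linear synthetic controls. Our upper bound for linear regression adapts this idea, and we claim no originality for it.

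On the nonlinear side, Batson & Royer (2019) observe that nonlinear leave-one-out predictors can beat linear ones. Feng (2023) analyzes local principal components, and Adams & Hansen (2024) bound the recovery error for a confounder with finitely many values. Lower bounds for polynomial estimators were developed by Schramm & Wein (2022) and applied to graphons by Luo & Gao (2024), while Kunisky (2024) treats interaction order in testing. Those bounds are meant as evidence of computational hardness. Ours concern approximation within a completely known model. To our knowledge, the lower bound and the matching nonlinear construction below are both new.

Section 2 proves the two bounds. Section 3 gives an example satisfying the hypotheses of the original consistency result, and Section 4 concludes.

## 2 Half-Sibling Regression with Limited Interactions

Fix $k\in\mathbb N$ and $s>0$, and let $s_0$ be the largest integer less than $s$. Let $\mathcal C$ consist of the functions on $[0,1]^k$ whose derivatives of orders $0,\dots,s_0$ are bounded by one, and whose derivatives of order $s_0$ are $(s-s_0)$-Hölder with constant one. The constants $c,C>0$ depend only on $k$ and $s$.

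We regard the target as one more member of the population from which its siblings come. In (1), the responses $g_0:=f,g_1,\dots,g_d$ are therefore drawn independently from a distribution $\pi$ on $\mathcal C$. The confounder $N$ has an arbitrary law on $[0,1]^k$. The $R_i$ are centered with variance at most one, and $Q$ is centered with finite variance. The responses, $N$, $Q$ and the $R_i$ are jointly independent. We assume no invertibility.

The responses belong to the instrument and are drawn only once. A regression function $h$ yields $\hat Q=Y-h(X)$, with mean squared error

$$\operatorname{err}(h):=E\big[(f(N)-h(X))^2\,\big|\,g_0,\dots,g_d\big].$$

This differs from the error of predicting $Y$ by the constant $\operatorname{Var}Q$, so it is the quantity that population least squares minimizes.

**Definition 1.** For a class $\mathcal H$ of functions on $\mathbb R^d$, let

$$\mathcal E_d(\mathcal H):=\sup\ E\Big[\inf_{h\in\mathcal H}\operatorname{err}(h)\Big].$$

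The supremum is over $\pi$ and the laws of $N$ and the $R_i$. The expectation is read as an outer expectation if necessary.

Since $h$ is chosen with full knowledge of the model, a lower bound holds for any amount of training data. We consider three classes:

- $\mathcal P_m$ consists of the polynomials of degree at most $m$.
- $\mathcal I_m\supset\mathcal P_m$ consists of sums of measurable functions of at most $m$ coordinates each. It covers additive models ($m=1$) and ensembles of axis-aligned trees of depth $m$.
- $\mathcal K_m$ consists of constants plus functions of RKHS norm at most $d^m$ for a kernel $\exp(-|x-x'|^2/2b^2)$ with $b\ge\sqrt d$. With unit noise, $\sqrt d$ is the order of the distance between two observations.

All three are invariant under translations of the input and the output. Put

$$\gamma:=\frac{k}{2s+k},\qquad \Psi(d,m):=\frac1d\Big(1+\frac d{m^2}\Big)^{\gamma}.$$

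**Proposition 1.** *Let $d\ge3$ and $1\le m\le d$.*

*(a) Every class satisfies $\mathcal E_d(\mathcal H)\ge c/d$. Moreover,*

$$\mathcal E_d(\mathcal I_m\cup\mathcal K_m)\ge c\,\Psi(d,m\log d).$$

*If $m\le d^{1/2-\beta}$ with $\beta>0$, the right side can be replaced by $c_\beta\Psi(d,m)$, where $c_\beta>0$ depends on $k,s,\beta$.*

*(b) We have*

$$\mathcal E_d(\mathcal P_1)\le C\,d^{-2s/(2s+k)},\qquad \mathcal E_d(\mathcal P_m)\le C\,\Psi(d,m)(\log d)^{33}.$$

This has two consequences.

(i) For each fixed $m$, the worst-case error of $\mathcal I_m\cup\mathcal K_m$ has exactly the order $d^{-2s/(2s+k)}$ of linear regression.

(ii) The class $\mathcal I_m$ attains worst-case error $d^{-1+o(1)}$ if and only if $m\ge d^{1/2-o(1)}$.

The proofs use three classical facts about a polynomial $q$ of degree at most $D$ with $|q|\le1$ on $[-1,1]$:

- Bernstein's inequality: $|q'(0)|\le D$.
- Markov's inequality: $|q'|\le D^2$ on $[-1,1]$.
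- Chebyshev's bound: $|q(y)|\le(2|y|)^D$ for $|y|\ge1$.

### 2.1 What Low Order Cannot Remove

Consider an instrument that is often at rest and otherwise moves in one of $r$ directions. A good predictor follows each motion, but ignores the noise while the instrument is at rest. A low-degree polynomial that follows a motion has the corresponding slope at the resting point too. It therefore passes on the noise in all $r$ directions. For degree one, this is the familiar weakness of linear estimators on sparse signals (Donoho & Johnstone, 1994).

We first show that averaging over the noise makes our function classes nearly polynomial.

**Lemma 2.** *Let $R$ be standard Gaussian in $\mathbb R^d$, let $0<A\le1$, and let the integer $D$ satisfy*

$$D\ge11m,\qquad (2/A^2)^D\ge d^{4m}. \tag{2}$$

*If $h\in\mathcal I_m\cup\mathcal K_m$ and $E\,h(R)^2\le1$, then $H(\theta):=E\,h(\theta+R)$ is within $1/d$ of its degree-$D$ Taylor polynomial at zero throughout $[-A,A]^d$.*

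**Proof.** Let $h\in\mathcal I_m$ have coefficients $\hat h_\alpha$ in the orthonormal Hermite basis. Then

$$H(\theta)=E\big[h(R)e^{\langle\theta,R\rangle-|\theta|^2/2}\big]=\sum_\alpha \hat h_\alpha\frac{\theta^\alpha}{\sqrt{\alpha!}}.$$

Taking successive differences in any $m+1$ distinct coordinates annihilates $h$. Hence $\hat h_\alpha=0$ if $\alpha$ has more than $m$ nonzero entries. By Cauchy–Schwarz and $l!\ge(l/e)^l$, the squared remainder is at most

$$\binom dm\sum_{l>D}\frac{(mA^2)^l}{l!}\le d^m(A^2/2)^D\le d^{-2}.$$

For $h\in\mathcal K_m$ and $l\geq1$, the reproducing property bounds the $l$-th derivative along $\theta$ by

$$d^m(|\theta|/b)^l\sqrt{(2l-1)!!}\le d^mA^l\sqrt{2^l\,l!}.$$

The same bound holds for $H$. With $l=D+1$, the squared remainder is at most $d^{2m}(2A^2)^l/l!\le d^{2m}(A^2/2)^l\le d^{-2}$. ∎

**Lemma 3.** *Let $R$ be standard Gaussian, assume (2), and let $r\ge1$ and $0<a\le1$ satisfy $4D^2r\le a^2d$. Suppose there are a point $n_0$, compact sets $K_1,\dots,K_r$, continuous functions $u,\psi$, and signs $\epsilon_{ij}$ such that*

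$$g_i(n)-g_i(n_0)=u(n)+a\epsilon_{ij}\psi(n)\in[-A,A]\qquad(n\in K_j,\ 0\le i\le d).$$

*Assume further that:*

1. *the matrix $(\epsilon_{ij})_{1\le i\le d,\,1\le j\le r}$ has operator norm at most $8\sqrt d$;*
2. *there are probability measures $\mu_j$ on $K_j$ such that every bivariate polynomial $q$ of degree at most $D$ satisfies*
$$|\partial_2q(0,0)|^2\le4D^2\int q(u,\psi)^2\,d\mu_j; \tag{3}$$
3. *the law of $N$ is at least $\omega\big(\frac12\delta_{n_0}+\frac1{2r}\sum_j\mu_j\big)$ as a measure, for some $\omega>0$.*

*Then $\operatorname{err}(h)\ge\omega r/(648\,d)$ for every $h\in\mathcal I_m\cup\mathcal K_m$.*

**Proof.** By translation invariance, assume $g_i(n_0)=0$ for all $i$. The hypotheses imply $d\ge4r$. Put $z=(2\operatorname{err}(h)/\omega)^{1/2}$. We may assume $z\le1$, since otherwise the claim is immediate.

The atom at $n_0$ gives $E\,h(R)^2\le z^2$. Hence $|\nabla H(0)|=|E[Rh(R)]|\le z$.

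Let $H_D$ be the Taylor polynomial of Lemma 2, and let $\epsilon^{(j)}=(\epsilon_{1j},\dots,\epsilon_{dj})$. Define

$$q_j(x,y):=H_D(x\mathbf 1+ay\,\epsilon^{(j)})-x-ay\,\epsilon_{0j}.$$

On $K_j$ we have $q_j(u,\psi)=H_D(g_1,\dots,g_d)-f$. Jensen's inequality and Lemma 2 thus give

$$\Big(\frac1r\sum_j\int q_j(u,\psi)^2d\mu_j\Big)^{1/2}\le z+\frac1d.$$

On the other hand, $\partial_2q_j(0,0)=a\big(\langle\nabla H(0),\epsilon^{(j)}\rangle-\epsilon_{0j}\big)$. Taking the root mean square over $j$ and using conditions 1 and 2, we obtain

$$a\big(1-8z\sqrt{d/r}\big)\le2D(z+1/d)\le a\sqrt{d/r}\,(z+1/d).$$

Therefore $9z\sqrt{d/r}\ge1-(dr)^{-1/2}\ge1/2$, which is the claim. ∎

For independent uniform signs and $r\le d$, condition 1 fails with probability at most $e^{-3d}$. Indeed, the norm is at most twice the maximum of the bilinear form over two $1/4$-nets. There are at most $9^{2d}$ pairs, and by Hoeffding's inequality each value exceeds $4\sqrt d$ with probability at most $e^{-8d}$.

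For condition 2, it suffices that all $q$ of degree at most $D$ satisfy

$$|\partial_2q(0,0)|\le2D\max_{K_j}|q(u,\psi)|. \tag{4}$$

The Hahn–Banach and Riesz theorems then represent $q(u,\psi)\mapsto\partial_2q(0,0)$ by a signed measure on $K_j$ of total variation at most $2D$. Its normalized absolute value satisfies (3) by Cauchy–Schwarz.

**Proof of Proposition 1(a).** Take standard Gaussian noise throughout. First let all responses equal the first coordinate of $n$, and let that coordinate of $N$ be uniform on $\{0,d^{-1/2}\}$. The two conditional laws of $X$ are Gaussians whose means are at distance one. Every predictor therefore has error at least $c/d$.

Next, given $D$ and a small constant $c_0\le1$, put $r=\lfloor(c_0^2d/4D^2)^\gamma\rfloor$. If $r\ge1$, put $a=c_0r^{-s/k}$, so that $4D^2r\le a^2d$.

Let $K_1,\dots,K_r$ be distinct cubes of the grid with side $1/\lceil r^{1/k}\rceil$. Fix a smooth bump with range $[-1,1]$ and support inside the open unit cube. Let $\psi$ be a rescaled copy of it on each $K_j$. Define $g_i=a\epsilon_{ij}\psi$ on $K_j$ and $g_i=0$ elsewhere, with independent uniform signs. For small $c_0$, these are i.i.d. elements of $\mathcal C$.

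Take $n_0=0$, $u=0$ and $A=a$. Bernstein's inequality gives (4). Let $N$ have the law in condition 3 with $\omega=1$. If (2) holds, Lemma 3 gives the lower bound $cr/d$. Combined with the bound $c/d$, which also covers $r=0$, this yields $c\,\Psi(d,D)$.

The choice $D=\lceil11m\log d\rceil$ always satisfies (2).

If $m\le d^{1/2-\beta}$, take instead $D=Jm$ with a fixed integer $J\ge\max(11,\,2k/(\beta\gamma s))$. For large $d$ we have $r\ge d^{\beta\gamma}$, so $a^{-2D}\ge d^{4m}$ and (2) holds. The remaining values of $d$ are covered by the bound $c/d$. ∎

### 2.2 Polynomial Denoising

To match the lower bound, we must denoise signals of norm $L$ in unit noise with polynomials of degree $L$. A single truncated Hermite expansion would suggest degree $L^2$. We instead expand one smooth denoiser around many points and join the expansions by a polynomial partition of unity. The weights may be very large and of either sign. This does no harm, because neighboring expansions agree to still higher precision.

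The weights use the isolation method of Valiant & Vazirani (1986), in the polynomial form of Beigel et al. (1991) and Tarui (1993).

Let $T$ be a set with $|T|<2^\ell$, and put

$$\tau:=16\ell^2(\ell+2),\qquad G:=2^{2\ell\tau^2}.$$

A *chain* is a sequence $S_0\subseteq\dots\subseteq S_\ell\subseteq T$. A real array $(y_{t,i})_{t\in T,\,0\le i<\ell}$ *fits* the chain if $y_{t,i}=1$ for $t\in S_i$ and $y_{t,i}=0$ for $t\notin S_{i+1}$. Its other entries are unrestricted. We write $\|\cdot\|_{\rm c}$ for the sum of the absolute coefficients of a polynomial.

**Lemma 4.** *Given at most $2^\ell$ chains, there are polynomials $(\Omega_t)_{t\in T}$ of degree at most $\tau$, with $1+\sum_t\|\Omega_t\|_{\rm c}\le2^{\ell\tau}$, that have the following property. If $y$ fits one of the chains, then $\Omega_t(y)=0$ for $t\notin S_\ell$. If also $S_0\neq\emptyset$, then $\sum_t\Omega_t(y)=1$.*

**Proof.** In one trial, draw $i\in\{0,\dots,\ell-1\}$ and $b\in\{1,\dots,\ell+2\}$ uniformly. Form $J\subseteq T$ by keeping each point independently with probability $2^{-b}$. The trial *succeeds* for a chain if $J\cap S_{i+1}$ is a single point and that point lies in $S_i$.

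If $S_0\ne\emptyset$, then some $i$ has $|S_{i+1}|\le2|S_i|$, and some $b$ has $4|S_i|\le2^b<8|S_i|$. Given these values, the success probability is at least

$$|S_i|2^{-b}\big(1-|S_{i+1}|2^{-b}\big)\ge1/16.$$

So $\tau$ independent trials all fail with probability at most $e^{-\ell}$. By a union bound, we can fix trials $(i_\nu,J_\nu)_{\nu\le\tau}$ that include a success for every given chain with $S_0\neq\emptyset$. Set

$$B_\nu=\sum_{t\in J_\nu}y_{t,i_\nu},\qquad \Omega_t=\sum_{\nu:\,t\in J_\nu}y_{t,i_\nu}\prod_{\nu'<\nu}(1-B_{\nu'}).$$

If $t\notin S_\ell$, all $y_{t,i}$ vanish, and so does $\Omega_t$. Moreover, $\sum_t\Omega_t=1-\prod_\nu(1-B_\nu)$, and a successful trial has $B_\nu=1$. Finally,

$$\sum_t\|\Omega_t\|_{\rm c}\le\sum_{\nu\le\tau}|T|(1+|T|)^{\nu-1}=(1+|T|)^\tau-1.\qquad∎$$

Now let $T\subset\mathbb R^v$. Define $U_{t,t'}(x)=\langle x-t,\,t'-t\rangle/|t'-t|$ for $t\neq t'$, and $U_{t,t}=0$. For $t,t^*\in T$,

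$$\max_{t'\in T}U_{t,t'}(t^*)=|t^*-t|. \tag{5}$$

Call $x$ *$\eta$-close* to $t^*$ if $|U_{t,t'}(x)-U_{t,t'}(t^*)|\le\eta$ for all $t,t'$.

**Lemma 5.** *Let $\eta>0$ and $\rho=4\eta\ell^2$. There are finitely many affine functions $\lambda_\iota$, each equal to some $U_{t,t'}$ minus a constant in $[0,\rho]$, and polynomials $(\Gamma_t)_{t\in T}$ of degree at most $\tau^2$ with $\sum_t\|\Gamma_t\|_{\rm c}\le G$, for which the following holds.*

*Let $\chi$ be any function equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[\eta,\infty)$. If $x$ is $\eta$-close to $t^*\in T$, then the weights*

$$w_t(x):=\Gamma_t\big((\chi(\lambda_\iota(x)))_\iota\big)$$

*sum to one and vanish for $|t-t^*|>\rho$.*

**Proof.** Put $\Delta=4\eta\ell$, and fix $t\in T$ and $0\le j<\ell$. Each $t^*\in T$ defines a chain

$$S_i=\{t':U_{t,t'}(t^*)>(j+1)\Delta-4\eta i\}.$$

If $x$ is $\eta$-close to $t^*$, the array

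$$y_{t',i}=\chi\big(U_{t,t'}(x)-(j+1)\Delta+4\eta i+2\eta\big)$$

fits this chain. Apply Lemma 4 to these $|T|$ chains and set $\Lambda_{t,j}=1-\sum_{t'}\Omega_{t'}(y)$. By (5):

- if $|t-t^*|\le j\Delta$, then $S_\ell=\emptyset$ and $\Lambda_{t,j}=1$;
- if $|t-t^*|>(j+1)\Delta$, then $S_0\ne\emptyset$ and $\Lambda_{t,j}=0$.

Thus the array $(\Lambda_{t,j})$ fits the chain $S'_j=\{t:|t-t^*|\le j\Delta\}$, which has $S'_0=\{t^*\}$. Apply Lemma 4 to these new chains, and substitute $\Lambda$ into the resulting polynomials to obtain $\Gamma_t$. The degree is at most $\tau^2$, and the total coefficient norm is at most $2^{\ell\tau}(2^{\ell\tau})^\tau\le G$. ∎

The resulting denoising bound does not depend on the dimension $v$.

**Proposition 6.** *Let $L\ge1$, let $T$ be a finite nonempty subset of the centered ball of radius $L$ in $\mathbb R^v$, and put $\ell=\lceil\log_2(4|T|L)\rceil$. There is a polynomial map $P:\mathbb R^v\to\mathbb R^v$ of degree at most $L$ such that, for standard Gaussian $Z$,*

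$$E|P(\theta+Z)-\theta|^2\le C\ell^{33}\qquad\text{whenever }\operatorname{dist}(\theta,T)\le1.$$

*Here $C$ is an absolute constant.*

**Proof.** We may assume $|T|\ge2$. With a large absolute constant $C_1$, set

$$p=\lceil\log_2(GL)\rceil,\qquad M=(4L)^{p+1},\qquad \kappa=(\tau^2GM)^{-1},$$

$$\eta=C_1\ell^{14},\qquad\rho=4\eta\ell^2,\qquad\delta=2\rho+4.$$

Then $p=O(\ell^7)$ and $\log(1/\kappa)=O(\ell^8)$, with constants independent of $C_1$. If $L\le\rho$, take $P=0$. From now on, assume $L>\rho$.

Fix $\theta$ and $t^*\in T$ with $|\theta-t^*|\le1$. Write $x=\theta+Z$, and let $\|\cdot\|_q$ be the $L^q$ norm with respect to $Z$. Put

$$z=\max_{t\ne t'}\frac{|\langle Z,t'-t\rangle|}{|t'-t|},$$

so that $Ez^2\le C\ell$. The maps constructed below do not depend on $\theta$.

*A smooth denoiser.* Let $\Pi$ be a measurable nearest-point map onto $T$. With an independent standard Gaussian $Z'$, define

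$$F(y)=E\,\Pi\big(y+\sqrt{\delta^2-1}\,Z'\big).$$

The point $\hat t=\Pi(\theta+\delta Z)$ satisfies $|\hat t-t^*|^2\le2\langle\theta+\delta Z-t^*,\hat t-t^*\rangle$. Hence $|\hat t-\theta|\le3+2\delta z$, and Jensen's inequality gives

$$\|F(x)-\theta\|_2^2\le C\delta^2\ell\le C\ell^{33}. \tag{6}$$

*Local expansions.* The map $y\mapsto F(t+y)$ is the Ornstein–Uhlenbeck operator with correlation $1/\delta$ applied to $y\mapsto\Pi(t+\delta y)$, which is bounded by $L$. Its Hermite component $F_{t,n}$ of degree $n$ therefore satisfies $\|F_{t,n}(Z)\|_2\le L\delta^{-n}$.

Differentiation along a vector $u$ sends a Hermite component of degree $n$ to one of degree $n-1$, and multiplies its norm by at most $|u|\sqrt n$. Taylor's formula and orthogonality give

$$\|F_{t,n}(u+Z)\|_2^2\le L^2\delta^{-2n}\sum_{l=0}^n\binom nl\frac{|u|^{2l}}{l!}\le L^2\Big(\frac{1+|u|}\delta\Big)^{2n}.$$

Define $F_t(y)=\sum_{n\le p}F_{t,n}(y-t)$ and take $u=\theta-t$.

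If $|t-t^*|\le\rho$, the ratio $(1+|u|)/\delta$ is at most $1/2$. The Hermite series then also converges under the shifted Gaussian measure, and its limit is unchanged because the measures are equivalent. Hence

$$\|F_t(x)-F(x)\|_2\le L2^{-p}\le1/G\qquad\text{if }|t-t^*|\le\rho. \tag{7}$$

For arbitrary $t\in T$, the ratio is at most $L$. Gaussian hypercontractivity, $\|q\|_4\le3^{p/2}\|q\|_2$ for polynomial maps of degree $p$, yields

$$\|F_t(x)\|_4\le3^{p/2}(p+1)L^{p+1}\le M. \tag{8}$$

*Joining the expansions.* There is a polynomial $\tilde\chi$ of degree $D_1\le C(L/\eta)\log(1/\kappa)$ that maps $[-8L,8L]$ into $[0,1]$, is at most $\kappa$ on $[-8L,-\eta]$, and is at least $1-\kappa$ on $[\eta,8L]$.

This construction is standard (Diakonikolas et al., 2010). Jackson's theorem approximates the ramp rising from $1/6$ to $5/6$ on $[-\eta,\eta]$ to within $1/6$, with degree $O(L/\eta)$. One then composes with $y\mapsto\Pr[\mathrm{Bin}(n,y)>n/2]$ for $n=O(\log(1/\kappa))$.

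Let $\chi$ equal $\tilde\chi$ on $(-\eta,\eta)$, zero to the left and one to the right. Let $w_t$ be the weights of Lemma 5, and let $\tilde w_t$ be the same expressions with $\tilde\chi$ in place of $\chi$. Define

$$P=\sum_{t\in T}\tilde w_tF_t.$$

For large $C_1$, both $\tau^2D_1$ and $p$ are at most $L/2$. So $P$ has degree at most $L$.

*Small noise.* We always have $|\lambda_\iota(x)|\le4L+z$. On the event $\{z\le\eta-1\}$, the point $x$ is $\eta$-close to $t^*$ and all $|\lambda_\iota(x)|\le8L$. Consequently,

$$|w_t|\le\|\Gamma_t\|_{\rm c},\qquad|\tilde w_t-w_t|\le\tau^2\kappa\|\Gamma_t\|_{\rm c}.$$

On this event, Lemma 5 gives

$$P-F=\sum_{|t-t^*|\le\rho}w_t(F_t-F)+\sum_t(\tilde w_t-w_t)F_t.$$

By (7) and (8), its contribution to $\|P(x)-F(x)\|_2$ is at most $1+\tau^2\kappa GM=2$.

*Large noise.* Chebyshev's bound gives $|\tilde\chi(\lambda_\iota(x))|\le(1+z/4L)^{D_1}$, and thus $|\tilde w_t|\le\|\Gamma_t\|_{\rm c}\,e^z$. By Hölder's inequality, (8) and a union bound over at most $4^\ell$ Gaussian variables, the event $\{z>\eta-1\}$ contributes at most

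$$2GM\,\big\|e^z1_{z>\eta-1}\big\|_4\le2GM\big(4^\ell e^{-\eta^2/4}\big)^{1/4}\le1$$

for large $C_1$. Hence $\|P(x)-F(x)\|_2\le3$, and (6) completes the proof. ∎

### 2.3 Prediction from Many Siblings

The $R_i$ in (1) need not be Gaussian and may have only two moments. The U-statistics of Hoeffding (1948) transfer Proposition 6 to this setting.

**Lemma 7.** *Let $P:\mathbb R^v\to\mathbb R^v$ be a polynomial map of degree at most $m\le d$, and let $\sigma^2\ge6/d$. There is a polynomial map $\hat P(\xi_1,\dots,\xi_d)$ of degree at most $m$ such that*

$$E|\hat P(\xi_1,\dots,\xi_d)-\theta|^2\le E|P(\theta+\sigma Z)-\theta|^2$$

*whenever the $\xi_i$ are independent with common mean $\theta$ and covariances at most $2I$.*

**Proof.** Write $\bar P(\theta):=E\,P(\theta+\sigma Z)=\sum_{l\le m}B_l[\theta,\dots,\theta]$ with symmetric multilinear maps $B_l$. Set

$$\hat P=\sum_{l\le m}\binom dl^{-1}\sum_{i_1<\dots<i_l}B_l[\xi_{i_1},\dots,\xi_{i_l}].$$

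Substituting $\xi_i=\theta+\zeta_i$ gives the orthogonal decomposition

$$\hat P=\sum_{l\le m}\binom dl^{-1}\frac1{l!}\sum_{i_1<\dots<i_l}\nabla^l\bar P(\theta)[\zeta_{i_1},\dots,\zeta_{i_l}].$$

The mean of $\hat P$ is $\bar P(\theta)$. Since $d(d-1)\cdots(d-l+1)\ge(d/e)^l$, its total variance is at most

$$\sum_{l=1}^m\binom dl^{-1}\frac{2^l}{l!^2}\|\nabla^l\bar P(\theta)\|_{\rm HS}^2\le\sum_{l=1}^m\frac{\sigma^{2l}}{l!}\|\nabla^l\bar P(\theta)\|_{\rm HS}^2.$$

By the Hermite expansion, the right side is the total variance of $P(\theta+\sigma Z)$. ∎

**Proof of Proposition 1(b).** Represent the state $n$ by the evaluation functional $\phi_n\in L^2(\pi)$, where $\phi_n(g)=g(n)$. Suppose $\hat\phi$ is computed from $X$ and $g_1,\dots,g_d$. The target response $f\sim\pi$ is independent of $(\hat\phi,N)$. The predictor $h(X)=\hat\phi(f)$ therefore satisfies

$$E\operatorname{err}(h)=E\|\hat\phi-\phi_N\|_{L^2(\pi)}^2. \tag{9}$$

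For a finite-dimensional subspace $V\subset L^2(\pi)$ with orthonormal basis $(b_l)$, put

$$\xi_i^V=X_i\sum_lb_l(g_i)\,b_l.$$

Condition only on $N=n$. These vectors are independent, and their common mean is the orthogonal projection of $\phi_n$ onto $V$. Their covariances are at most $2I$, because $g_i(n)^2+\operatorname{Var}R_i\le2$.

*Linear part.* For real $r\ge1$, divide $[0,1]^k$ into $\lceil r^{1/k}\rceil^k$ equal cubes. Let $W$ be spanned by the functionals that evaluate derivatives of order at most $s_0$ at the centers. By Taylor's theorem,

$$\dim W\le Cr,\qquad\operatorname{dist}(\phi_n,W)\le a:=Cr^{-s/k}.$$

The average $\hat\phi_W=d^{-1}\sum_i\xi_i^W$ estimates the projection of $\phi_n$ onto $W$ with mean squared error at most $Cr/d$. Used alone in (9), it gives a linear predictor with error at most $Cr/d+a^2$. Taking $r=d^\gamma$ proves the first bound.

*Nonlinear part.* Since $\|\phi_n-\phi_{n'}\|\le C|n-n'|^{\min(s,1)}$, the set $\{\phi_n\}$ contains a $d^{-1/2}$-net of size at most $d^C$. Let $T$ be the projection of this net onto $W^\perp$, and let $V=\operatorname{span}T$. Then:

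- all points of $T$ have norm at most $a$;
- each $\phi_n$ is within $d^{-1/2}$ of $W\oplus V$;
- the projection of each $\phi_n$ onto $V$ is within $d^{-1/2}$ of $T$.

Put $\sigma^2=\max(6/d,\,a^2/m^2)$. Apply Proposition 6 to $T/\sigma$ with $L=m$, so that $\ell\le C\log d$. Rescale, and apply Lemma 7 to the $\xi_i^V$. This gives an estimator $\hat\phi_V$ of the projection onto $V$, of degree at most $m$ in $X$, with mean squared error at most $C\sigma^2(\log d)^{33}$.

With $\hat\phi=\hat\phi_W+\hat\phi_V$, equation (9) yields

$$\mathcal E_d(\mathcal P_m)\le\frac{Cr}d+C\Big(\frac1d+\frac{r^{-2s/k}}{m^2}\Big)(\log d)^{33}.$$

Choose $r=(1+d/m^2)^\gamma$. Then $r^{-2s/k}/m^2\le r/d=\Psi(d,m)$. ∎

## 3 Applications

### 3.1 A Synthetic Instrument

The hard model in Section 2.1 changes with $d$, and its responses do not determine $N$. One might suspect that the invertibility assumed by Schölkopf et al. (2015) closes the gap. The next example shows that it does not.

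**Proposition 8.** *There are a law for $N$ on $[0,1]$ and a fixed sequence $f,g_1,g_2,\dots\in C^1[0,1]$, with all derivatives in $[1/4,3/4]$, for which the following holds with standard Gaussian $R_i$. The conditional expectation has error at most $9/d$. However, for all sufficiently large $d$ and all $1\le m\le d^{1/6}/(\log d)^4$,*

$$\inf_{h\in\mathcal I_m\cup\mathcal K_m}\operatorname{err}(h)\ge\frac{c\,d^{-2/3}}{m^2(\log d)^9}.$$

**Proof.** For each pair $(r,D)=(2^l,2^{l'})$ with integers $l,l'\ge0$, reserve an interval $I\subset[0,1]$ of length $\omega=\frac12(1+l+l')^{-3}$. The lengths sum to $\pi^2/12<1$, so the interiors can be chosen disjoint.

Divide $I$ into $4D^2$ equal blocks, and each block into $r$ equal cells. Let $K_j$ be the union of the $j$-th cells of all blocks. On each cell, let $\psi$ be a rescaled copy of the bump from Section 2.1. For $i\ge0$, define

$$g_i(n)=n/2+a\epsilon_{ij}\psi(n)\quad(n\in K_j),\qquad a=\frac{c_1\omega^2}{4D^2r},$$

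with fresh independent uniform signs for each interval. Elsewhere on $\mathbb R$, put $g_i(n)=n/2$. For small $c_1$, the perturbation on $I$ has derivative at most $\omega/4$ in absolute value. The perturbations are thus summable in $C^1$, and $g_i'\in[1/4,3/4]$.

Let $\bar g$, $\bar X$ and $\bar R$ denote averages over $i=1,\dots,d$. Then $|f(\bar g^{-1}(\bar X))-f(N)|\le3|\bar R|$, which proves the bound $9/d$.

We next verify (4) on $I$, with $n_0$ its left endpoint and $u(n)=(n-n_0)/2$. Let $S$ be the maximum of $|q(u(n),y)|$ on $I\times[-1,1]$, attained at $(n^*,y^*)$. The block containing $n^*$ has a point $n\in K_j$ with $\psi(n)=y^*$. By Markov's inequality,

$$|q(u(n),y^*)|\ge S-\frac{2D^2S}{\omega}\cdot\frac{\omega}{4D^2}=\frac S2.$$

Bernstein's inequality gives $|\partial_2q(0,0)|\le DS$, and (4) follows. Choose the law of $N$ to be at least the sum, over all intervals, of the measures in condition 3 of Lemma 3.

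By Borel–Cantelli, almost surely condition 1 holds for all large $d$ and all pairs with $rD\le d$. Fix such a realization of the signs.

Given $d$ and $m$, let $D$ be the least power of two with $D\ge11m\log d$. Then (2) holds with $A=1$. Put $\omega_0=\frac12(1+\log_2d)^{-3}$, and let $r$ be the largest power of two with

$$(4D^2r)^3\le c_1^2\omega_0^4d.$$

The restriction on $m$ ensures $r\geq1$ for large $d$. Since $rD\le d$, the corresponding interval has $\omega\ge\omega_0$, and hence $4D^2r\le a^2d$. Lemma 3 now gives

$$\operatorname{err}(h)\ge\frac{\omega_0r}{648\,d}\ge\frac{c\,\omega_0^{7/3}d^{-2/3}}{D^2}\ge\frac{c\,d^{-2/3}}{m^2(\log d)^9}.\qquad∎$$

After $f$ is modified outside $[0,1]$ to make it bounded, this model satisfies every hypothesis of Proposition 5 of Schölkopf et al. (2015).

The example also bears on their simulations, in which the additive model receives the sum of the siblings as an extra input. A nonlinear function of that sum generally has interactions of all orders. Here it attains error $9/d$, whereas additive models without the extra input have error at least $d^{-2/3-o(1)}$.

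### 3.2 Exoplanet Light Curves

Schölkopf et al. suggest that linear regression sufficed for Kepler because many predictor pixels respond much like the target. Proposition 1(b) supports a version of this explanation. If the target and the predictors come from one population of smooth responses, linear regression is consistent at a polynomial rate.

However, a tie between linear and nonlinear regression need not mean that the removable systematics are gone. On the hard models of Section 2.1, linear regression has error $O(d^{-2s/(2s+k)})$, and no method in $\mathcal I_m\cup\mathcal K_m$ with fixed $m$ has a better rate. The conditional expectation nevertheless has error at most $d^{-1+o(1)}$. We do not claim that Kepler is such an instrument. In particular, pixels of the same star violate our independence assumption.

## 4 Conclusion

For i.i.d. Hölder responses, we have determined the worst-case error of half-sibling regression at every interaction order, up to logarithmic factors. At fixed order the rate is exact and equals that of linear regression. Order about $\sqrt d$ is necessary and sufficient to approach the rate $1/d$.

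The upper bounds concern population regression and do not address sample size or computation. The exponent $33$ has not been optimized, and the kernel lower bound covers only the stated bandwidths and norms. When the average response has a Lipschitz inverse, Proposition 8 shows that a polynomially growing order is still needed to approach $1/d$. The exact tradeoff under that assumption remains open.
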